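# A short convergence proof of ADMM for linear parabolic state constrained optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Glowinski, Song and Yuan proved that the alternating direction method of multipliers (ADMM) converges strongly for a linear parabolic tracking problem with pointwise state bounds, although a Lagrange multiplier need not exist. We give a short, self-contained proof of their theorem under the same assumptions: the control cost is positive, the feasible set is nonempty, and the subproblems are solved exactly. The initial values and the fixed penalty parameter are arbitrary. The proof rests on one inequality, evaluated at the preceding iterate, at the following iterate, and at the solution. It shows that ADMM increases an explicit lower bound for the optimal value, and that the remaining gap controls the squared error in the control. The same inequality gives a one-sided $O(1/n)$ ergodic estimate and an $o(1/n)$ rate for the squared residuals.

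**Mathematics Subject Classification** 49J20 · 90C25 · 65K05

## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a domain with an open subset $\omega$. For $0<T<+\infty$, put $Q=\Omega\times(0,T)$ and $\mathcal O=\omega\times(0,T)$. This article concerns the optimal control problem

$$
\min_{v\in\mathcal C}\ J(v):=\frac12\iint_Q|y(v)-y_d|^2\,dxdt+\frac\gamma2\iint_{\mathcal O}|v|^2\,dxdt,\tag{1}
$$

with the feasible set

$$
\mathcal C=\{v\in L^2(\mathcal O)\mid a\le y(v)\le b\ \text{ a.e. in }Q\},\tag{2}
$$

where the state $y=y(v)$ solves

$$
\begin{cases}
\frac{\partial y}{\partial t}-\nu\nabla^2y+a_0y=v\chi_{\mathcal O}&\text{in }Q,\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(0)=\varphi .
\end{cases}\tag{3}
$$

The data are those of [5]: $\gamma,\nu>0$, $a\le0<b$, $y_d\in L^2(Q)$, $0\le a_0\in L^\infty(Q)$, and $\varphi\in L^2(\Omega)$ with $a\le\varphi\le b$. We assume throughout that $\mathcal C\neq\emptyset$. Then (1)–(3) has a unique solution $u$ [11].

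Multipliers for pointwise state constraints are typically measures, and there may be none in $L^2(Q)$. One response is to change the problem by Moreau–Yosida or Lavrentiev regularization [9,14]. Another is to analyze an algorithm for the original problem without using a multiplier.

For the augmented Lagrangian method (ALM), the second approach is well understood. ALM is the proximal point method for the dual problem [15], so the dual values increase, and they tend to their supremum whether or not it is attained [6]. Proofs of primal convergence without multipliers are given in [13,17,18], the last of these for parabolic problems.

ADMM [3,4] replaces the joint minimization in ALM by two successive ones, and the ALM argument no longer applies. Glowinski, Song and Yuan [5, Theorem 1] nevertheless proved strong convergence for (1)–(3) with every penalty parameter. Their proof follows the method developed by Jiao, Jin, Lu and Wang [10] for inverse problems. It uses five lemmas to estimate sums of Bregman distances and to show that first these distances, and then the iterates, form Cauchy sequences. A further argument identifies the limit.

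Related results exist for Douglas–Rachford splitting, whose application to the dual problem is ADMM. The function value analysis of Ryu, Liu and Yin [16, Lemma 5] needs no dual solution, but it is finite dimensional and concerns running means and lower limits. When one term has an $L$-Lipschitz gradient, Davis and Yin [2] and Liu and Hu [12] estimate the objective at the last iterate. The estimate in [12] covers unattained infima, for step sizes up to $15/(7L)$. Applied to the dual of (1)–(3), such a condition restricts the penalty parameter.

Our goal is a proof of [5, Theorem 1], for every penalty parameter, that is nearly as direct as the one for ALM. We evaluate the ordinary Lagrangian at the point reached just after the projection step and subtract a multiple of the squared residual. The resulting number is a lower bound for the optimal value, and it satisfies the same ascent inequality as the dual function in ALM. Once this is known, it remains only to identify the limit of a monotone sequence of real numbers. No Bregman distance, summation by parts or Cauchy sequence is needed.

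Several ingredients are known. Monotonicity of residuals goes back to [8] and is also used in [5,10]. Combining a function value with a monotone residual term is an idea found in [2]. The telescoping identity (21) below is used in [16], and the closing weak limit argument is in the spirit of Boyle and Dykstra [1]. What we add is the ascent inequality (17), valid for all penalty parameters, and the short route to the theorem that it opens.

Section 2 recalls the algorithm. Section 3 contains the complete convergence proof. Convergence rates are deduced in Sect. 4, and Sect. 5 concludes.

## 2 Application of ADMM to problem (1)–(3)

Let $U=L^2(\mathcal O)$ and $Y=L^2(Q)$, and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of either space. The only fact about (3) that we need is the standard one [11] that $S(v):=y(v)$ is a continuous affine map from $U$ to $Y$. Its linear part is denoted by $\bar S$.

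The set $K=\{\zeta\in Y\mid a\le\zeta\le b\}$ is closed and convex. With $I_K$ its indicator functional, problem (1)–(3) becomes

$$
\min_{(v,\zeta)\in U\times Y}\ J(v)+I_K(\zeta)\qquad\text{subject to}\quad S(v)=\zeta,\tag{4}
$$

whose solution is $(u,z)$ with $z=S(u)$. For a fixed $\beta>0$, let

$$
L_\beta(v,\zeta;\lambda)=J(v)+I_K(\zeta)+(\lambda,S(v)-\zeta)+\frac\beta2\|S(v)-\zeta\|^2 .
$$

**Algorithm 1** (ADMM for (4), as in [5]). Choose any $(u^0,\lambda^0)\in U\times Y$. Writing $y^k=S(u^k)$, compute for $k\ge0$

$$z^{k+1}=\arg\min_{\zeta\in Y}L_\beta(u^k,\zeta;\lambda^k),\tag{5}$$

$$u^{k+1}=\arg\min_{v\in U}L_\beta(v,z^{k+1};\lambda^k),\tag{6}$$

$$\lambda^{k+1}=\lambda^k+\beta(y^{k+1}-z^{k+1}).\tag{7}$$

Step (5) projects $y^k+\lambda^k/\beta$ onto $K$, and step (6) minimizes a coercive quadratic functional. Both therefore have unique solutions.

## 3 Convergence of Algorithm 1

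### 3.1 Preliminaries

We pair $u^k$ with $z^{k+1}$ rather than with $z^k$. For $k\ge0$, set

$$
e_k=y^k-z^{k+1},\qquad \mu^k=\lambda^k+\beta e_k,\qquad \delta_k=y^{k+1}-y^k .
$$

In this notation, the projection inequality for (5) and the optimality condition for (6) read

$$(\mu^k,\zeta-z^{k+1})\le0\qquad\forall\zeta\in K,\ k\ge0,\tag{8}$$

$$DJ(u^k)+\bar S^*\lambda^k=0\qquad\forall k\ge1.\tag{9}$$

Since $y^{k+1}-z^{k+1}=e_k+\delta_k$, the update (7) gives

$$\mu^{k+1}-\mu^k=\beta(e_{k+1}+\delta_k).\tag{10}$$

Let $L(v,\zeta;\mu)=J(v)+(\mu,S(v)-\zeta)$ be the ordinary Lagrangian, and define

$$
\ell_k=L(u^k,z^{k+1};\mu^k)=J(u^k)+(\mu^k,e_k),\qquad m_k=\ell_k-\frac{\beta^2}{2}\|e_k\|^2.\tag{11}
$$

### 3.2 Global convergence

The first lemma contains the inequality from which everything follows.

**Lemma 1** *For all $k\ge1$, $v\in U$ and $\zeta\in K$,*

$$
L(v,\zeta;\mu^k)\ge\ell_k+\beta(e_k,S(v)-y^k)+\frac12\|S(v)-y^k\|^2+\frac\gamma2\|v-u^k\|^2.\tag{12}
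$$

*In particular,*

$$\frac\gamma2\|u^k-u\|^2\le J(u)-m_k.\tag{13}$$

*Proof* By (9), the quadratic functional $v\mapsto J(v)+(\lambda^k,S(v))$ is stationary at $u^k$. Hence

$$
J(v)-J(u^k)+(\lambda^k,S(v)-y^k)=\frac12\|S(v)-y^k\|^2+\frac\gamma2\|v-u^k\|^2.\tag{14}
$$

On the other hand,

$$
L(v,\zeta;\mu^k)-\ell_k=J(v)-J(u^k)+(\lambda^k+\beta e_k,S(v)-y^k)-(\mu^k,\zeta-z^{k+1}).\tag{15}
$$

Inserting (14) and (8) into (15) gives (12). For (13), take $(v,\zeta)=(u,z)$, so that the left side of (12) is $J(u)$, and use $\beta(e_k,w)+\frac12\|w\|^2\ge-\frac{\beta^2}2\|e_k\|^2$ with $w=z-y^k$. □

Next we apply (12) to two consecutive iterates, once in each order.

**Lemma 2** *For all $k\ge1$,*

$$\|e_k\|^2-\|e_{k+1}\|^2\ge\frac2\beta\|\delta_k\|^2+\|e_k-e_{k+1}\|^2,\tag{16}$$

$$m_{k+1}-m_k\ge\beta\|e_{k+1}+\delta_k\|^2=\frac1\beta\|\mu^{k+1}-\mu^k\|^2.\tag{17}$$

*Proof* Write $e=e_k$, $e'=e_{k+1}$ and $\delta=\delta_k$. Use (12) at index $k$ with $(v,\zeta)=(u^{k+1},z^{k+2})$, and at index $k+1$ with $(v,\zeta)=(u^k,z^{k+1})$. Evaluating the left sides by (10) and dropping the terms in $\gamma$, we get

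$$\ell_{k+1}-\beta(e'+\delta,e')\ge\ell_k+\beta(e,\delta)+\tfrac12\|\delta\|^2,\tag{18}$$

$$\ell_k+\beta(e'+\delta,e)\ge\ell_{k+1}-\beta(e',\delta)+\tfrac12\|\delta\|^2.\tag{19}$$

Their sum is $\beta(e',e-e')\ge\|\delta\|^2$. This is (16), because $\|e\|^2-\|e'\|^2=2(e',e-e')+\|e-e'\|^2$. Adding $\beta^2/2$ times (16) to (18) now yields

$$
\begin{aligned}
m_{k+1}-m_k&\ge\beta\|e'\|^2+\beta(e+e',\delta)+\tfrac12\|\delta\|^2+\beta\|\delta\|^2+\tfrac{\beta^2}2\|e-e'\|^2\\
&=\beta\|e'+\delta\|^2+\tfrac12\|\delta+\beta(e-e')\|^2,
\end{aligned}
$$

which proves (17). □

**Theorem 1** *Let $(u,z)$ be the solution of (4). For every $\beta>0$ and every $(u^0,\lambda^0)\in U\times Y$, the iterates of Algorithm 1 satisfy*

$$
u^n\to u\ \text{ in }L^2(\mathcal O),\qquad z^n\to z\ \text{ in }L^2(Q),\qquad J(u^n)+I_K(z^n)\to J(u)+I_K(z).
$$

*Moreover, $\{m_n\}_{n\ge1}$ is nondecreasing and tends to $J(u)$.*

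*Proof* By (17) and (13), $m_k$ increases to a limit $m_\infty\le J(u)$, and $\{u^k\}$ is bounded. Hence $\{y^k\}$ is bounded too. The increments of the convergent sequences $\|e_k\|^2$ and $m_k$ tend to zero, so (16) gives $\delta_k\to0$ and (17) gives $e_{k+1}+\delta_k\to0$. Thus $e_k\to0$. With $\xi^k:=\mu^k-\beta y^k$, definition (11) therefore becomes

$$m_k=J(u^k)+(\xi^k,e_k)+o(1).\tag{20}$$

By (10), $\xi^k-\xi^{k-1}=\beta e_k$, so that

$$2\beta(\xi^k,e_k)=\|\xi^k\|^2-\|\xi^{k-1}\|^2+\beta^2\|e_k\|^2.\tag{21}$$

The nonnegative numbers $\|\xi^k\|^2$ cannot decrease by a fixed positive amount at every sufficiently late step. Hence $\limsup_k(\xi^k,e_k)\ge0$, and (20) implies $m_\infty\ge\liminf_kJ(u^k)$.

Choose a subsequence along which $J(u^k)$ tends to this lower limit and $u^k$ converges weakly to some $\bar u$. Along it, $z^{k+1}=S(u^k)-e_k$ converges weakly to $S(\bar u)$. Since $K$ is weakly closed, $\bar u\in\mathcal C$. As $J$ is weakly lower semi-continuous,

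$$J(u)\le J(\bar u)\le\liminf_{k\to\infty}J(u^k)\le m_\infty\le J(u).$$

Thus $m_k\to J(u)$, and (13) shows that the whole sequence $u^k$ converges strongly to $u$. Then $z^{k+1}=S(u^k)-e_k\to z$. The objective values converge because $J$ is continuous and $I_K(z^k)=I_K(z)=0$ for $k\ge1$. □

**Remark 1** The brevity of the proof does not depend on the special form of (1)–(3). Theorem 1 holds, apart from the statement about $m_n$, for any Hilbert spaces $U,Y$, continuous affine $S$, closed convex $K$ meeting the range of $S$, and Fréchet differentiable $J$ that is strongly convex with modulus $c>0$. To see this, multiply $J$, $\beta$ and $\lambda^0$ by a common factor $t>\|\bar S\|^2/c$, which leaves $u^k$ and $z^k$ unchanged. Then (14) holds with "$\ge$" and $\gamma=tc-\|\bar S\|^2$, which is all that the proof uses. The statement about $m_n$ holds for the rescaled problem.

## 4 Convergence rate of Algorithm 1

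Following [7,8], the article [5] also estimates ergodic and nonergodic rates. Both kinds of estimate follow quickly from Sect. 3, with constants different from those in [5]. Neither is a rate for $\|u^n-u\|$.

### 4.1 Ergodic convergence rate

**Theorem 2** *For $n\ge1$, let $\tilde u_n=\frac1n\sum_{k=1}^nu^k$ and $\tilde z_n=\frac1n\sum_{k=1}^nz^{k+1}\in K$. Then*

$$
J(\tilde u_n)-J(u)+\frac\beta2\|S(\tilde u_n)-\tilde z_n\|^2\le\frac{\|\lambda^0+\beta(z-z^1)\|^2}{2\beta n}.
$$

*Proof* Put $\eta^k=\xi^k+\beta z$, so that $\eta^0=\lambda^0+\beta(z-z^1)$. Inequality (12) at $(u,z)$, with the squares dropped, gives $J(u^k)-J(u)+(\eta^k,e_k)\le0$. Identity (21) also holds for $\eta^k$, and hence

$$
J(u^k)-J(u)+\frac\beta2\|e_k\|^2\le\frac1{2\beta}\left(\|\eta^{k-1}\|^2-\|\eta^k\|^2\right).
$$

Average over $k=1,\dots,n$ and use the convexity of $J$ and $\|\cdot\|^2$. □

As in [5, Theorem 2], the estimate is one-sided: $\tilde u_n$ need not be feasible, so $J(\tilde u_n)-J(u)$ may be negative.

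### 4.2 Nonergodic convergence rate

The residual measure used in [5] is $E_k=\beta\|y^k-z^k\|^2+\beta\|y^k-y^{k-1}\|^2$.

**Theorem 3** *For $n\ge1$,*

$$
E_{n+1}\le\beta\|e_n\|^2\le\frac{C}{n},\qquad C=2\big(J(u)-m_1\big)+\beta(1+\beta)\|e_1\|^2.
$$

*Moreover, $E_n=o(1/n)$.*

*Proof* Let $r=y^{n+1}-z^{n+1}$. By (7), (9) and the convexity of $J$,

$$\beta(r,\delta_n)=-\big(DJ(u^{n+1})-DJ(u^n),u^{n+1}-u^n\big)\le0.$$

Since $e_n=r-\delta_n$, the first inequality follows. Next, Lemma 2 gives

$$
\beta\|e_{k+1}\|^2\le2\beta\|e_{k+1}+\delta_k\|^2+2\beta\|\delta_k\|^2\le2(m_{k+1}-m_k)+\beta^2\left(\|e_k\|^2-\|e_{k+1}\|^2\right).
$$

Summing and using $m_k\le J(u)$, we obtain $\beta\sum_{k\ge1}\|e_k\|^2\le C$. The terms of this series are nonincreasing by (16). Hence $n\beta\|e_n\|^2\le C$, and $n\|e_n\|^2\le2\sum_{k\ge n/2}\|e_k\|^2\to0$. □

**Remark 2** In [5, Theorem 3] the bound is stated as $nE_n\le\beta\|\bar S(u^0-u)\|^2+\beta^{-1}\|\lambda^0\|^2$. The order is correct, but this constant is not valid in general. For $u^0=u$ and $\lambda^0=0$ it would force $E_1=0$, hence $y^1=z^1\in K$ and $\lambda^1=0$. By (9), $u^1$ would then be a feasible unconstrained minimizer of $J$. The bound therefore fails for these initial values whenever the unconstrained minimizer violates the state constraints. The proof in [5] uses $J(u^k)\ge J(u)$, which need not hold for infeasible iterates. This does not affect [5, Theorem 1].

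## 5 Conclusion

For problem (1)–(3) with a nonempty feasible set, and for any fixed penalty parameter, ADMM increases the lower bound $m_k$ just as ALM increases the dual function. The gap $J(u)-m_k$ dominates $\frac\gamma2\|u^k-u\|^2$ and tends to zero. These facts come from the single inequality (12) and one weak limit. They give the strong convergence theorem of Glowinski, Song and Yuan in full, with no assumption on Lagrange multipliers.
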